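# Where Does Gliding Stop? Local Optima of Uniform Designs on Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Pareto front can be represented by $K$ points that maximize their minimal pairwise distance. The guarantees for this max-packing design concern its global optimum, whereas the design is computed by local ascent. This paper asks what local moves alone can guarantee on a smooth $d$-dimensional front, $d\ge2$. We first show that a local maximum can miss the optimal separation by a factor of order $K^{1-1/d}$. We then replace the minimum by a Riesz energy of exponent $s$ with a boundary barrier, and prove that *every* local optimum is within a factor $O((sK^{1/(s+1)})^{1-1/d})$. The power of $s$ is sharp. Finally, if $s$ is raised geometrically over $O(\log\log K)$ stages, local descent reaches a constant fraction of the optimal separation from every initialization, whichever local optima it meets. A second schedule gives the same guarantee for the fill distance.

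## 1 Introduction

Multiobjective optimization studies trade-offs among $m$ conflicting criteria on a feasible set $\mathcal X$:
$$\min_{\mathcal X}\ (f_1,\dots,f_m).$$
The attainable objective vectors that cannot be improved in one coordinate without worsening another form the Pareto front (PF), denoted $\mathcal T$. A finite design $\mathbb Y=(y_1,\dots,y_K)$ on $\mathcal T$ is judged by its *separation* and its *fill distance*,
$$\delta(\mathbb Y)=\min_{i<j}|y_i-y_j|,\qquad \mathrm{FD}(\mathbb Y)=\max_{y\in\mathcal T}\min_i|y-y_i|.$$
Write $d^{\rm Pack}=\max\delta$ and $d^{\rm FD}=\min\mathrm{FD}$.

Zhang et al. [1] propose maximizing $\delta$ as a tractable surrogate for minimizing FD, and relate the two global optima by a constant factor. Their algorithm, UMOD, lets the points glide along a model of the front by pushing the closest pair apart. Their analysis does not say how good the design is when this motion stops. We therefore ask: *can gliding, started anywhere and stopped at any local optimum, be made to give a rate-optimal design?*

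If the front is explicitly parametrized, a grid already has the optimal order. Our question concerns the optimization landscape, and allows no favorable initialization and no relocation of a point into a distant hole. Our contributions are as follows.

1. For every $m\ge3$, max-packing has local optima with separation $O(1/K)$ and fill distance bounded below, even on a flat convex front. Smoothing the minimum into a Riesz energy does not remove them (Theorem 3).
2. Once a boundary barrier is added, all local optima are controlled. With exponent $s\approx\log K$, each has separation within $O((\log K)^{1-1/d})$ of optimal. The power of $s$ in our bound cannot be lowered (Theorem 5).
3. Sharpening the objective in $O(\log\log K)$ stages reduces the loss to a constant depending only on the front. This holds for the separation (Theorem 6) and for the fill distance (Theorem 7).

**Notations.** Throughout, $K\ge2$, $d\ge2$ is the dimension of the front, and
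$$q=\frac d{d-1},\qquad \rho=K^{-1/d},\qquad r_{ij}=|y_i-y_j|.$$
Positive constants $c,C$ may change from line to line. They depend only on the data describing the front in Definition 1, and never on $K$, on an exponent, or on the design.

## 2 Related works

### 2.1 Global guarantees for uniform designs

For $s>d$, global minimizers of the Riesz energy $\sum r_{ij}^{-s}$ have separation and fill distance of optimal order [2, 3]. Those proofs compare a design with one in which a point has jumped to an arbitrary location, so they do not apply to local minimizers. In multiobjective optimization, this energy is used to generate reference directions [4], and its subset-selection version has a polynomial-time algorithm on biobjective fronts with the $\ell_1$ distance [5]. Our separation results assume only approximate local optimality under moves of one point.

### 2.2 Local optima and continuation methods

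Böröczky [6] and Kahle [7] construct very sparse disc packings in which no single disc can move. The ring along the boundary of a disc, which underlies Theorem 3(a), is a folklore example of the same kind.

Repeatedly raising the exponent of a repulsive energy is an established packing heuristic, used for instance by Nurmela and Östergård [8]. We know of no earlier approximation guarantee for it.

The closest guarantee for local search that we know is due to Mérigot, Santambrogio and Sarrazin [9]. From a well-separated start, Lloyd-type descent for equal-weight quantization reaches Wasserstein error $O(K^{-1/(2d)})$. Our results allow any start, control every pair or every point of the front, and reach the optimal order $K^{-1/d}$.

### 2.3 Higher integrability through optimal transport

Serre [10] showed by optimal transport that divergence-free positive tensors gain integrability with exponent $d/(d-1)$. Lemmas 4 and 10 adapt his idea to the forces within a design. They also draw on the transport proof of the Sobolev inequality [11] and on discrete Aleksandrov estimates [12]. Lemma 9 is in the spirit of Allard's constancy lemma [13]. The iteration over exponents is Moser's [14]. Here it runs across the stages of an algorithm, with a different design at each stage.

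## 3 Locally optimal designs

### 3.1 Regular fronts and a softened objective

**Definition 1** (Regular PF). A PF is *regular of dimension $d$* if $\mathcal T=h(\Omega)$, where:

1. $H\subset\mathbb R^m$ is a $d$-dimensional subspace, $U\subset H$ is open, and $h:U\to\mathbb R^m$ is a $C^2$ map such that $h(x)$ projects orthogonally onto $x$.
2. $\Omega=\{x\in U:g_l(x)\ge0,\ l=1,\dots,L\}$, with each $g_l$ of class $C^2$, is compact and is the closure of a connected Lipschitz domain.
3. Some $C^1$ field $\eta:U\to H$ satisfies $\nabla g_l\cdot\eta\ge1$ at every point of $\Omega$ where $g_l=0$.

The simplex front of DTLZ1 and the spherical front of DTLZ2–4 are regular, with $H=\{y:\sum_k y^{(k)}=0\}$ and $g_l$ the $l$-th coordinate of $h$. On a regular front, comparing volumes shows that $d^{\rm Pack}$ and $d^{\rm FD}$ both lie between $c\rho$ and $C\rho$.

Write $y_i=h(x_i)$ and $g_{il}=g_l(x_i)$. We soften the minimum and add a barrier of the same strength:
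$$E_s(\mathbb Y)=\sum_{i<j}r_{ij}^{-s}+\sum_{i,l}g_{il}^{-s}.\tag{1}$$

**Definition 2** (Stable design). A design with $E_s<\infty$ is *$s$-stable* if, for every $i$,
$$|\nabla_{x_i}E_s|\le\frac{sE_s}K,\qquad \nabla^2_{x_i}E_s\succeq-\frac{sE_s}K\,I.$$

Every local minimizer of $E_s$ is stable. Stability is a weaker requirement, since it allows errors and tests only one point at a time.

### 3.2 Traps of the max-packing objective

**Theorem 3** (Traps). *For every $m\ge3$ there are a flat convex regular PF of dimension $d=m-1$ and a constant $C_0$ such that the following hold for all $K\ge C_0$.*

*(a) Some design with $\delta\le2\pi/K$ and $\mathrm{FD}\ge1$ is a local maximizer of $\delta$. It is also a local minimizer of $\sum_{i<j}r_{ij}^{-s}$ for every $s>0$.*

*(b) For every $s\ge C_0K$, some local minimizer of $E_s$ has $\delta\le2\pi/K$ and $\mathrm{FD}\ge1/2$.*

These designs are locally optimal under simultaneous moves of all points. Part (a) shows that the barrier in (1) cannot be dropped. Part (b) shows that it does not suffice when the objective is sharp from the outset. The proof is in Appendix A.1.

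### 3.3 Separation of a stable design

Our main estimate says that stability at one exponent controls the energy at a larger exponent.

**Lemma 4** (Self-improvement). *Let $\mathcal T$ be regular, $s\ge d+1$ and $s^+=q(s+1)$. Every $s$-stable design satisfies*
$$E_{s^+}(\mathbb Y)\le C\,s\,E_s(\mathbb Y)^q.\tag{2}$$

To prove it, we assign each point a cell of prescribed volume in a cube. Balance of forces bounds the total force-weighted width of the cells. Stability requires each point to be pressed from every direction, so a cell cannot evade this bound by being long and thin. The details are in Appendix A.2.

**Theorem 5** (All stable designs). *Let $\mathcal T$ be regular and $s\ge d+1$. Every $s$-stable design satisfies*
$$E_s(\mathbb Y)\le\big(Cs^{1-1/d}\big)^sK^{1+s/d},\qquad \delta(\mathbb Y)\ge\frac{c\,d^{\rm Pack}}{\big(sK^{1/(s+1)}\big)^{1-1/d}}.$$

**Remark.** For three objectives and $s\approx\log K$, every local optimum is an $O(\sqrt{\log K})$-approximation to max-packing. For $s=C_0K$, the design in Theorem 3(b) loses a factor $cs^{1-1/d}$, while $K^{1/(s+1)}$ is bounded. Hence the power of $s$ is sharp in every dimension.

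## 4 Rate-optimal designs by gradual sharpening

### 4.1 A schedule for the separation

Set $s_0=d+1$ and $s_{n+1}=q(s_n+1)$, so that $s_n+d=(2d+1)q^n$. For three objectives, the exponents are $3,8,18,38,\dots$

**Algorithm 1.** Start from any design of finite energy. At stage $n=0,1,\dots$, decrease $E_{s_n}$ from the current design until an $s_n$-stable design $\mathbb Y_n$ is reached.

The descent method is arbitrary. We use only stability and the inequalities $E_{s_n}(\mathbb Y_n)\le E_{s_n}(\mathbb Y_{n-1})$ for $n\ge1$.

**Theorem 6** (Rate-optimal separation). *On a regular PF, every run of Algorithm 1 satisfies*
$$\delta(\mathbb Y_n)\ge c\,K^{-1/s_n}\,d^{\rm Pack}\qquad(n\ge0).$$
*In particular, $\delta(\mathbb Y_n)\ge c\,d^{\rm Pack}$ once $s_n\ge\log K$, which takes $O(\log\log K)$ stages.*

Theorems 5 and 6 are proved in Appendix A.3. We also show there that, if $h$ and the $g_l$ are $C^3$, these stages can be completed by short one-point moves whose number is polynomial in $K$ and the initial energy.

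### 4.2 A schedule for the fill distance

A separated design may still leave holes. However, one packing stage gives a starting point from which local moves can close all of them.

Let $\mu$ be normalized Lebesgue measure on $\Omega$, and put $u(x)=\min_i|h(x)-y_i|$. A *profile* is a function $\varphi(u)=\chi(u^2)$, where $\chi:[0,\infty)\to[0,1]$ is nondecreasing and $C^1$. Define
$$J_\varphi(\mathbb Y)=\int_\Omega\varphi(u)\,d\mu.$$
Given a measurable partition of $\Omega$ into cells $V_i$ on which $u(x)=|h(x)-y_i|$, set
$$e_i(x)=\frac{h(x)-y_i}{|h(x)-y_i|},\qquad G_i=\int_{V_i}\varphi'(u)\,e_i\,d\mu.$$
Call $v\in H$ *admissible at $x_i$* if $\nabla g_l(x_i)\cdot v\ge0$ whenever $g_{il}=0$. The design is *$\varphi$-stationary* if, for some such partition,
$$G_i\cdot Dh(x_i)v\le0\quad\text{for all $i$ and all $v$ admissible at $x_i$}.\tag{3}$$
Every local minimizer of $J_\varphi$ is stationary. Indeed, freezing the cells gives a differentiable upper bound for $J_\varphi$ that is exact at the design, and $v+\tau\eta(x_i)$ is a feasible direction for every $\tau>0$.

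For parameters $\varepsilon,A>0$, define
$$\varphi_0(u)=1-\Big(1+\frac{u^2}{\rho^2}\Big)^{-\varepsilon},\qquad \varphi_n(u)=\frac{u^{p_n}}{u^{p_n}+(A\rho)^{p_n}},\quad p_n=2q^{n-1}\quad(n\ge1).$$

**Algorithm 2.** Run stage $0$ of Algorithm 1. Then, for $n=0,1,\dots$, decrease $J_{\varphi_n}$ from the current design until a $\varphi_n$-stationary design $\mathbb Z_n$ is reached.

**Theorem 7** (Rate-optimal fill distance). *For every regular PF there are $\varepsilon$ and $A$, independent of $K$, such that every run of Algorithm 2 satisfies*
$$\mathrm{FD}(\mathbb Z_n)\le2A\rho\le C\,d^{\rm FD}\qquad\text{once }p_n\ge\log K+C.$$

The proof is in Appendix A.4.

## 5 Conclusions and further works

**Conclusions.** Local optima of max-packing can be polynomially worse than the global optimum. A boundary barrier and a geometric schedule of exponents remove this loss for every initialization and every choice of local optima.

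**Limitations and further works.** The constants, including the parameters of Algorithm 2, depend on the front, and cusps are excluded. Theorems 6 and 7 concern different output designs, and we give no running time for Algorithm 2. Our sharpness example has $s$ of order $K$. It remains open whether a single stage with $s\approx\log K$ can really lose an unbounded factor.

## A Complete proofs

Let $P(x)$ be the orthogonal projection onto the tangent space $Dh(x)H$, and put $P_i=P(x_i)$. By compactness and Taylor's theorem, for $x,x'\in\Omega$,
$$|x-x'|\le|h(x)-h(x')|\le C|x-x'|,\qquad |(I-P(x))(h(x')-h(x))|\le C|x-x'|^2.\tag{4}$$
Since $h$ is a graph over $H$, we have $Dh^\top a=a$ and $|Dh\,a|\ge|a|$ for $a\in H$. Consequently,
$$|Pa|\ge c|a|\quad(a\in H),\qquad |PF|\le|Dh^\top F|\quad(F\in\mathbb R^m).\tag{5}$$
Finally, $\mu(B(x,r)\cap\Omega)\ge cr^d$ for $x\in\Omega$ and $r\le1$, because the domain is Lipschitz.

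### A.1 Construction of the traps

*Proof of Theorem 3.* Identify the hyperplane $H$ of vectors with coordinate sum zero isometrically with $\mathbb R^2\times\mathbb R^{d-2}$, using coordinates $(w,z)$. Let $h$ be the identity, and take the $L=2d-3$ constraint functions
$$1-|w|^2,\qquad 1-|w|^2\pm z^{(k)}\quad(1\le k\le d-2).$$
They define a convex body $\Omega$, and $\eta(x)=-x$ satisfies Definition 1. No point of $H$ dominates another, so $\Omega$ is the PF of the identity objective on $\Omega$.

For designs near a regular polygon centered at the origin, write $w_i=a_i(\cos\theta_i,\sin\theta_i)$ with $\theta_1<\dots<\theta_K<\theta_1+2\pi$. Then
$$r_{ij}^2=a_ia_jc_{ij}^2+N_{ij},\qquad c_{ij}=2\sin\frac{|\theta_i-\theta_j|}2,\qquad N_{ij}=(a_i-a_j)^2+|z_i-z_j|^2.$$
Each $-\log c_{ij}$ is convex in $\theta$. Put $\sigma=2\sin(\pi/K)\in[4/K,2\pi/K]$.

**Part (a).** Take the regular $K$-gon with $a_i=1$ and $z_i=0$. It has $\delta=\sigma$, and the origin shows that $\mathrm{FD}\ge1$.

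For a nearby design and a pair $i,j$, let $\gamma=\max(1-a_i,1-a_j)$. The constraints give $N_{ij}\le C\gamma^2$, and $a_ia_j\le1-\gamma$. Thus $r_{ij}\le c_{ij}$ in a small enough neighborhood. Some consecutive angular gap is at most $2\pi/K$, so $\delta\le\sigma$ there.

Likewise, $\sum r_{ij}^{-s}\ge\sum c_{ij}^{-s}$. The latter sum is convex in $\theta$, and by symmetry its gradient vanishes at the regular polygon. It is therefore minimized there.

**Part (b).** The regular polygon of radius $a\in(0,1)$ in $\{z=0\}$ has energy
$$a^{-s}S+KL\,t^{-s},\qquad t=1-a^2,\qquad S=\sum_{i<j}c_{ij}^{-s}\ge K\sigma^{-s}.$$
Choose $a$ to minimize this expression. By symmetry, the resulting polygon is a critical point of $E_s$. Its separation is $\delta=a\sigma$, and differentiation in $a$ gives
$$t^{-s-1}=\frac{a^{-s-2}S}{2KL}\ge\frac{\delta^{-s}}{2L}.$$
For $s\ge K$, this yields $t\le\sigma(2L/\sigma)^{1/(s+1)}\le C/K$. Hence, for large $K$,
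$$a\ge\tfrac12,\qquad \delta\ge2/K,\qquad t^{-s-2}\ge cK\delta^{-s}.\tag{6}$$
In particular, $\mathrm{FD}\ge1/2$. It remains to prove local minimality.

Use the coordinates $\theta_i$ and $\xi_i=(\log(a_i/a),z_i)$, and put $R_{ij}^2=a_ia_jc_{ij}^2$. Convexity of $v\mapsto v^{-s/2}$ gives
$$r_{ij}^{-s}\ge R_{ij}^{-s}-\tfrac s2R_{ij}^{-s-2}N_{ij},\qquad\text{where } N_{ij}\le2(|\xi_i|^2+|\xi_j|^2).$$
At the polygon, vertices at cyclic distance $k$ satisfy $R_{ij}/\delta\ge\max(1,2k/\pi)$. So $\sum_{j\ne i}R_{ij}^{-s-2}\le C\delta^{-s-2}$ in a neighborhood of it. In that neighborhood,
$$E_s\ge\sum_{i<j}R_{ij}^{-s}+\sum_iB(\xi_i),\qquad B(\xi)=\sum_lg_l^{-s}-Cs\,\delta^{-s-2}|\xi|^2.\tag{7}$$
Equality holds at the polygon, which is therefore also critical for the right side.

The first sum in (7) is convex in $(\theta,\xi)$, being a sum of exponentials of convex functions. Each $g_l$ is concave in $\xi$, and $\sum_l\nabla_\xi g_l\nabla_\xi g_l^\top=\operatorname{diag}(4La^4,2I)$ at $\xi=0$. By (6),
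$$\nabla^2B(0)\succeq\big(cs^2K-CsK^2\big)\delta^{-s}I.$$
This is positive definite when $s\ge C_0K$ and $C_0$ is large. The right side of (7) is then locally convex, so the polygon locally minimizes it, and hence also $E_s$. ∎

### A.2 The self-improvement inequality

Put $r_i=\min_{j\ne i}r_{ij}$ and $\delta_i=\min(r_i,\min_lg_{il})$.

**Lemma 8.** *For every design of finite energy and every $s\ge d+1$,*
$$\tfrac12\sum_i\delta_i^{-s}\le E_s\le C\sum_i\delta_i^{-s}.$$

*Proof.* Each $\delta_i^{-s}$ is a term of $E_s$, and no term is used more than twice. This gives the first inequality.

For the second, the barrier contributes at most $L\sum_i\delta_i^{-s}$. Charge each pair to an endpoint with the smaller value of $r_i$. The points $y_j$ charged to $i$ have $r_j\ge r_i$, so they are $r_i$-separated. By (4), at most $C2^{kd}$ of them have $2^k\le r_{ij}/r_i<2^{k+1}$. Their total contribution is at most $Cr_i^{-s}\sum_{k\ge0}2^{k(d-s)}\le Cr_i^{-s}$. ∎

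*Proof of Lemma 4.* Write $E=E_s(\mathbb Y)$, $e_{ij}=(y_i-y_j)/r_{ij}$ and $\kappa_i=\delta_i^{-s-1}$. Define
$$F_i=\sum_{j\ne i}r_{ij}^{-s-1}e_{ij},\qquad W_i=\frac EK+\sum_{j\ne i}r_{ij}^{-s}+\sum_lg_{il}^{-s-1}.$$

**Part 1: net forces.** We claim that
$$\sum_iW_i\le CE,\qquad |F_i|\le CW_i.\tag{8}$$
The gradient condition reads
$$\Big|Dh(x_i)^\top F_i+\sum_lg_{il}^{-s-1}\nabla g_l(x_i)\Big|\le E/K.\tag{9}$$
Take the inner product with $\eta(x_i)$ and sum over $i$. With $\zeta=Dh\,\eta$, which is Lipschitz on $\Omega$, we obtain
$$\sum_{i,l}g_{il}^{-s-1}(\nabla g_l\cdot\eta)(x_i)\le CE-\sum_{i<j}r_{ij}^{-s-1}e_{ij}\cdot(\zeta(x_i)-\zeta(x_j))\le CE.$$
By compactness, $\nabla g_l\cdot\eta\ge\frac12-Cg_l$ on $\Omega$. Thus $\sum_{i,l}g_{il}^{-s-1}\le CE$, which proves the first claim.

Next, (5) and (9) give $|P_iF_i|\le CW_i$. By (4), $|(I-P_i)e_{ij}|\le Cr_{ij}$, so $|(I-P_i)F_i|\le CW_i$ as well. This proves (8).

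**Part 2: forces in every direction.** Define a norm on $H$ by
$$\|a\|_i=\sum_{j\ne i}r_{ij}^{-s-1}|e_{ij}\cdot a|+W_i|a|.$$
We claim that some unit vector $n_i\in H$ satisfies
$$\|a\|_i\ge c\,\kappa_i\max\big(|n_i\cdot a|,\ |a|/s\big)\qquad(a\in H).\tag{10}$$
If $\delta_i=g_{il}$ for some $l$, then $W_i\ge\kappa_i$ and (10) is immediate.

Otherwise, $\delta_i=r_i\le g_{il}$ for all $l$. Take a nearest neighbor $j$, and let $n_i$ be the direction of $x_i-x_j$. Its term in $\|a\|_i$, together with (4), gives $\|a\|_i\ge c\kappa_i|n_i\cdot a|$.

For the other bound, let $b=Dh(x_i)v$ be a unit tangent vector, so that $|v|\le1$. Differentiating twice in $x_i$ gives
$$\begin{aligned}\frac1s\,\partial_v^2E={}&\sum_{j\ne i}r_{ij}^{-s-2}\big[(s+2)(e_{ij}\cdot b)^2-1\big]-F_i\cdot D^2h(v,v)\\&+\sum_l\big[(s+1)g_{il}^{-s-2}(\nabla g_l\cdot v)^2-g_{il}^{-s-1}D^2g_l(v,v)\big].\end{aligned}$$
By stability, this is at least $-E/K$. Using (8), we get
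$$r_i^{-s-2}\le(s+2)\sum_{j\ne i}r_{ij}^{-s-2}(e_{ij}\cdot b)^2+Cs\sum_lg_{il}^{-s-2}+CW_i.$$
Multiply by $r_i$, which is at most each $r_{ij}$, each $g_{il}$, and $\operatorname{diam}\mathcal T$. Then
$$\kappa_i\le Cs\Big(\sum_{j\ne i}r_{ij}^{-s-1}|e_{ij}\cdot b|+W_i\Big).$$
For $0\ne a\in H$, choose $b=P_ia/|P_ia|$. Since $|P_ia|\ge c|a|$ and $|e_{ij}\cdot P_ia|\le|e_{ij}\cdot a|+Cr_{ij}|a|$, it follows that $\kappa_i|a|\le Cs\|a\|_i$. This proves (10).

**Part 3: cells of prescribed volume.** Fix a unit cube $Q\subset H$ centered at the origin. We use the following theorem [15]. For distinct points $x_i$ and positive numbers $v_i$ with sum $1$, there are real numbers $\beta_i$ such that the cells
$$Q_i=\{z\in Q:\ z\cdot x_i-\beta_i\ge z\cdot x_j-\beta_j\ \text{ for all }j\}$$
have volumes $v_i$. Apply it with $v_i=\kappa_i^q/\sum_j\kappa_j^q$.

Choose $z_i,z_i'\in Q_i$ to maximize $t_i=\|z_i-z_i'\|_i$. By (10), $Q_i$ lies in a box with one side $Ct_i/\kappa_i$ and $d-1$ sides $Cst_i/\kappa_i$. Hence
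$$t_i\ge c\,s^{-1/q}\kappa_iv_i^{1/d}.\tag{11}$$

The definition of the cells gives $e_{ij}\cdot z\ge e_{ij}\cdot\tilde z$ for all $z\in Q_i$ and $\tilde z\in Q_j$. Therefore
$$|e_{ij}\cdot(z_i-z_i')|+|e_{ij}\cdot(z_j-z_j')|\le e_{ij}\cdot(z_i+z_i'-z_j-z_j').$$
Multiply by $r_{ij}^{-s-1}$, sum over pairs, and use (8):
$$\sum_it_i\le\sum_iF_i\cdot(z_i+z_i')+\sqrt d\sum_iW_i\le CE.\tag{12}$$
Since $1+q/d=q$, we have $\sum_i\kappa_iv_i^{1/d}=(\sum_i\kappa_i^q)^{1/q}$. Combining (11) and (12) gives
$$\sum_i\delta_i^{-s^+}=\sum_i\kappa_i^q\le CsE^q.$$
Lemma 8 at exponent $s^+$ completes the proof. ∎

### A.3 Separation bounds

*Proof of Theorem 5.* By Lemma 8, Hölder's inequality and (2),
$$E_s\le CK^{1-s/s^+}\Big(\sum_i\delta_i^{-s^+}\Big)^{s/s^+}\le CK^{1-s/s^+}(Cs)^{s/s^+}E_s^{s/(s+1)}.$$
Divide by $E_s^{s/(s+1)}$ and raise to the power $s+1$. Since $(s+1)(1-s/s^+)=1+s/d$, this gives the energy bound.

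Next, $\delta^{-s^+}\le E_{s^+}$, so (2) yields
$$\delta^{-s-1}\le Cs^{1/q}E_s\le(Cs^{1/q})^{s+1}K^{1+s/d}.$$
The separation bound follows from $\frac{1+s/d}{s+1}=\frac1d+\frac1{q(s+1)}$ and $d^{\rm Pack}\le C\rho$. ∎

*Proof of Theorem 6.* Descent and Lemma 4 give
$$E_{s_{n+1}}(\mathbb Y_{n+1})\le E_{s_{n+1}}(\mathbb Y_n)\le Cs_nE_{s_n}(\mathbb Y_n)^q.\tag{13}$$
Put $\Phi_n=E_{s_n}(\mathbb Y_n)^{1/(s_n+d)}$. Since $s_{n+1}+d=q(s_n+d)$,
$$\Phi_{n+1}\le(Cs_n)^{1/(s_{n+1}+d)}\,\Phi_n.$$
The product of these factors converges, because $s_n$ grows geometrically. Theorem 5 gives $\Phi_0\le CK^{1/d}$, so $\Phi_n\le CK^{1/d}$ for all $n$. Finally,
$$\delta(\mathbb Y_n)\ge E_{s_n}(\mathbb Y_n)^{-1/s_n}=\Phi_n^{-1-d/s_n}\ge cK^{-1/d-1/s_n}.\qquad∎$$

**Number of moves.** Suppose $h$ and the $g_l$ are $C^3$. At the current design, put $E=E_s(\mathbb Y)$ and $M=s\max(1,E^{1/s})$. All $r_{ij}$ and $g_{il}$ are at least $s/M$. Moving one point by at most $c/M$ thus changes them by factors $1+O(1/s)$. In this range, the $k$-th derivatives of $E_s$ in that point are at most $CM^kE$, for $k\le3$.

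If the gradient condition fails, move the offending point a distance $c/(KM^2)$ against its gradient. If the Hessian condition fails, move it a distance $c/(KM^3)$ along an eigenvector of the least eigenvalue, with the sign chosen so that the linear term is nonpositive. By Taylor's theorem, either move multiplies $E$ by at most $1-c/(K^3M^6)$.

We always have $E^{1/s}\ge1/\operatorname{diam}\mathcal T$. By (13) and the bound on $\Phi_n$, every stage after the first starts with $E^{1/s}\le CK$. Only exponents $s\le C\log K$ are needed. The total number of moves is therefore polynomial in $K$ and the initial value of $E_{s_0}$.

### A.4 Fill distance bounds

Integrals and $L^p$ norms in this subsection are taken with respect to $\mu$. The function $\varphi(u)$ is Lipschitz. For a $C^1$ field $X$ with values in $H$, put $Z=Dh\,X$. The chain rule on each cell gives
$$\int\nabla[\varphi(u)]\cdot X=\sum_iG_i\cdot Z(x_i)+\sum_i\int_{V_i}\varphi'(u)\,e_i\cdot\big(Z-Z(x_i)\big).\tag{14}$$
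The constants in the next two lemmas do not depend on the profile.

**Lemma 9.** *A $\varphi$-stationary design satisfies $\int|\varphi(u)-J_\varphi|\le C\sup_{t\ge0}t\varphi'(t)$.*

*Proof.* Let $S$ be the supremum, and let $X$ be smooth with compact support in the interior of $\Omega$. Extend $Z$ by zero. Both $\pm X(x_i)$ are admissible, so $G_i\cdot Z(x_i)=0$ by (3). Morrey's inequality gives
$$|Z(x)-Z(x_i)|\le C|x-x_i|\,\big(\mathcal M|DZ|^{d+1}(x)\big)^{1/(d+1)},$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. On $V_i$ we have $|x-x_i|\le u(x)$. Integration by parts, (14) and the boundedness of $\mathcal M$ on $L^{(d+2)/(d+1)}$ now yield
$$\Big|\int\varphi(u)\operatorname{div}X\Big|\le CS\,\|X\|_{W^{1,d+2}}.$$
By density, this holds for all $X\in W_0^{1,d+2}$.

Bogovskiĭ's theorem [16, Section III.3] states that, on a bounded connected Lipschitz domain, each mean-zero $f\in L^p$ with $1<p<\infty$ equals $\operatorname{div}X$ for some $X\in W_0^{1,p}$ with $\|X\|_{W^{1,p}}\le C\|f\|_p$. Apply it with $p=d+2$ and with $f$ equal to $\operatorname{sign}(\varphi(u)-J_\varphi)$ minus its mean. Then $|f|\le2$ and $\int\varphi(u)f=\int|\varphi(u)-J_\varphi|$. ∎

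**Lemma 10.** *A $\varphi$-stationary design satisfies $\|\varphi(u)\|_q\le C\int\big(\varphi(u)+u\varphi'(u)\big)$.*

*Proof.* **Part 1: tangential forces.** For $x\in V_i$, Taylor's theorem and Definition 1 show that
$$v=x-x_i+C|x-x_i|^2\eta(x_i)$$
is admissible at $x_i$. Moreover, $h(x)-y_i=Dh(x_i)v+O(u^2)$. So (3) gives $P_iG_i\cdot(h(x)-y_i)\le C|P_iG_i|u^2$. Multiply by $\varphi'(u)/u$ and integrate over $V_i$. The left side becomes $|P_iG_i|^2$, and thus
$$|P_iG_i|\le C\int_{V_i}u\varphi'(u).\tag{15}$$

**Part 2: convex test functions.** Let $\psi$ be smooth and convex on $H$, with $|\nabla\psi|\le1$. Set
$$X=(Dh^\top Dh)^{-1}\nabla\psi+\Lambda\eta,\qquad\text{so that}\qquad Z=P\nabla\psi+\Lambda Dh\,\eta.$$
For a large constant $\Lambda$, independent of $\psi$, the field $X$ points into $\Omega$ along its boundary. The divergence theorem therefore gives
$$\int\varphi(u)\operatorname{div}X\le-\int\nabla[\varphi(u)]\cdot X.$$
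Since $P$ and $Dh\,\eta$ are Lipschitz, (4) shows that on $V_i$
$$e_i\cdot\big(Z(x)-Z(x_i)\big)=\frac{(x-x_i)\cdot(\nabla\psi(x)-\nabla\psi(x_i))}{u}+O(u)\ge-Cu,$$
where the last step uses convexity. Also, $Z(x_i)$ is tangent and bounded, and $\operatorname{div}X\ge c\Delta\psi-C$. By (14) and (15),
$$\int\varphi(u)\Delta\psi\le C\int\big(\varphi(u)+u\varphi'(u)\big).\tag{16}$$
For a general convex $1$-Lipschitz function, the distributional Laplacian dominates the almost-everywhere (Aleksandrov) Laplacian. Mollification and Fatou's lemma extend (16) to such functions, with the Aleksandrov Laplacian on the left.

**Part 3: transport.** We use the Brenier–McCann theorem [17, Theorems 2.12 and 4.8]. For a probability density $f$ on $\Omega$ with respect to Lebesgue measure, there is a convex $1$-Lipschitz $\psi$ whose gradient transports $f$ to the uniform law on the unit ball $B$. Its Aleksandrov Hessian satisfies $\det D^2\psi=|B|f$ almost everywhere on $\{f>0\}$.

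We may assume $\varphi(u)\not\equiv0$, and take $f$ proportional to $\varphi(u)^q$. By the arithmetic–geometric mean inequality,
$$\Delta\psi\ge c\,\varphi(u)^{q/d}\,\|\varphi(u)\|_q^{-q/d}.$$
The left side of (16) is then at least $c\|\varphi(u)\|_q$. ∎

*Proof of Theorem 7.* **Part 1: a fixed fraction is covered.** By Theorem 5 and Lemma 8, the design $\mathbb Y_0$ satisfies $\sum_i\delta_i^{-s_0}\le CK\rho^{-s_0}$. At least $K/2$ indices therefore have $\delta_i\ge c\rho$. Balls of radius $c'\rho$ around their points $x_i$ are disjoint, and $u\le\rho$ on their intersections with $\Omega$, if $c'$ is small. Hence $\mu\{u\le\rho\}\ge\alpha$ for a constant $\alpha\in(0,1]$.

**Part 2: almost everything is covered.** Let $\varepsilon\le1$ and $w=1-\varphi_0(u)$. The mean of $w$ is at least $\alpha/2$ for $\mathbb Y_0$, and so also for $\mathbb Z_0$, by descent. Since $t\varphi_0'(t)\le2\varepsilon$, Lemma 9 and Markov's inequality show that $\mathbb Z_0$ satisfies
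$$\mu\{w<\alpha/4\}\le C\varepsilon.$$
Outside this set, $u\le R\rho$ with $R=(4/\alpha)^{1/(2\varepsilon)}$. Take $A=R/\sqrt\varepsilon\ge1$. As $\varphi_1(u)\le\min(1,(u/A\rho)^2)$, we get $J_{\varphi_1}(\mathbb Z_0)\le C\varepsilon$.

**Part 3: everything is covered.** Put $J_n=J_{\varphi_n}(\mathbb Z_n)$ for $n\ge1$. The profiles satisfy $u\varphi_n'\le p_n\varphi_n$ and $\varphi_{n+1}\le(2\varphi_n)^q$. Descent and Lemma 10 give $J_{n+1}\le(Cp_nJ_n)^q$, that is,
$$J_{n+1}^{1/p_{n+1}}\le(Cp_n)^{1/p_n}J_n^{1/p_n}.$$
The product of these factors converges. Hence $J_n^{1/p_n}\le CJ_1^{1/2}\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that this bound is at most $1/e$. Then $J_n\le e^{-p_n}$.

Suppose that $\mathrm{FD}(\mathbb Z_n)>2A\rho$. By (4), $u\ge A\rho$ on $\Omega\cap B(x,c\rho)$ for some $x\in\Omega$. On this set $\varphi_n(u)\ge1/2$, so $J_n\ge c\rho^d=c/K$. This contradicts $J_n\le e^{-p_n}$ once $p_n\ge\log K+C$. The theorem follows from $d^{\rm FD}\ge c\rho$. ∎
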